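# Optimal estimation of sparse volatility matrices with recoverable support for high-dimensional Itô processes with measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integrated volatility matrix of an Itô process is random, and so is its sparsity pattern. This paper asks how well the matrix can be estimated from $n$ noisy observations when its nonzero entries are large enough to be located exactly. For a $p\times p$ matrix with at most $s$ nonzero entries per row, thresholding gives the spectral norm rate $s(\log p)^{1/2}n^{-1/4}$, and the analogy with covariance matrices suggests the oracle rate $s^{1/2}n^{-1/4}$. We show that, for $s\ge\log p$, the minimax rate is $s^{7/8}(\log p)^{3/8}n^{-1/4}$, even if the support is revealed. It is attained by averaging over windows of smaller order than $\sqrt n$. No quadratic estimator whose entries have the optimal rate $n^{-1/4}$ can attain it. We also determine the rate under the matrix $\ell_d$ norms. It changes form at $d=8/7$ and $d=8$, and only at these two values do our bounds differ, by a factor $\log s$.

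## 1. Introduction

High-frequency prices of many assets are commonly modeled as a multivariate Itô process observed with noise. The target of inference, the integrated volatility matrix, differs from a population covariance matrix in one basic respect. Volatility may react to past prices, so the target can depend on the same Brownian motion that produces the estimation error.

In fixed dimension this dependence does not affect the convergence rate. The rate $n^{-1/4}$ is optimal for constant volatility [Gloter and Jacod (2001)], and multi-scale and pre-averaging estimators attain it for stochastic volatility [Zhang (2006), Jacod et al. (2009)]. For large sparse matrices, Wang and Zou (2010) introduced thresholding, and Tao, Wang and Zhou (2013) found the minimax rate. With at most $s$ nonzero entries per row their rate is $s(\log p)^{1/2}n^{-1/4}$ under every matrix $\ell_d$ norm, and constant volatility is again least favorable. Later work treats asynchronous data, adaptive thresholds and heavy tails [Kim, Wang and Zou (2016), Kim et al. (2018), Shin, Kim and Fan (2023)], without improving this rate.

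The lower bound of Tao, Wang and Zhou (2013) uses entries that are too small to be detected. We ask what the rate becomes when the nonzero entries can all be found. Under the conditions of Section 3, the spectral norm rates are as follows.

| Setting | Minimax rate |
|---|---|
| No condition on the size of the entries (Tao, Wang and Zhou) | $s\,(\log p)^{1/2}\,n^{-1/4}$ |
| Recoverable support, coefficients independent of the Brownian motion | $s^{1/2}\,n^{-1/4}$ |
| Recoverable support, general Itô process | $s^{7/8}(\log p)^{3/8}\,n^{-1/4}$ |

The last line is our main result. It improves the available upper bound by $(s\log p)^{1/8}$, and it exceeds by $(s\log p)^{3/8}$ any lower bound obtainable from deterministic volatility. To our knowledge this question has not been studied before.

The upper bound comes from separating two errors. The support may depend on the path of the process, so the errors caused by that path can add up coherently along a row. The support is independent of the measurement errors, so their contributions partly cancel. Shortening the averaging window reduces the first error and increases the second.

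The lower bound takes three steps. First, we plant weak correlations during the first half of the period. Second, at the end of that half we draw decoy correlations from their posterior distribution, given the process on a coarse grid. Third, during the second half we make the true and the decoy positions equally conspicuous. The support is then obvious, but the true correlations can be told from the decoys essentially only through fluctuations between grid points, which the noise hides.

For i.i.d. data, support recovery by thresholding is treated by Rothman, Levina and Zhu (2009) and Cai and Liu (2011). The gain from $s$ to $\sqrt s$ on a fixed support is due, up to logarithms, to Levina and Vershynin (2012) and Chen, Gittens and Tropp (2012). The second line of the table is the expected analogue of their results, and we prove it as a benchmark.

Section 2 defines the model and the estimators. Section 3 gives the upper bounds and Section 4 the lower bounds. Section 5 contains the main proofs, and two appendices supply the technical ones.

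## 2. Volatility matrix estimation

### 2.1. The model set-up

Let $X$ be a $p$-dimensional Itô process,
$$dX(t)=\mu_t\,dt+\sigma_t^\top dB_t,\qquad t\in[0,1],\tag{1}$$
where $B$ is a $p$-dimensional standard Brownian motion for a filtration $(\mathcal F_t)$, and $\mu,\sigma$ are predictable. We observe
$$Y_l=X(t_l)+\varepsilon_l,\qquad t_l=l/n,\quad l=1,\dots,n.\tag{2}$$
Put $\gamma(t)=\sigma_t^\top\sigma_t$. The target and its support matrix are
$$\Gamma=\int_0^1\gamma(t)\,dt,\qquad S=\big(1\{\Gamma_{ij}\ne0\}\big).$$
Both are functions of the path of $X$. Throughout, $s$ is an integer bound on the number of nonzero entries in a row of $\Gamma$, and $L=\log p$. The symbol $\circ$ denotes the entrywise product.

### 2.2. Estimators

For a window length $K$, let $m=\lfloor n/K\rfloor$ and $\bar Y_k=K^{-1}\sum_{l=(k-1)K+1}^{kK}Y_l$ for $k\le m$. With $\operatorname{sym}A=(A+A^\top)/2$, define
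$$\tilde\Gamma^K=\operatorname{sym}\sum_{k=3}^{m-3}(\bar Y_{k+1}-\bar Y_k)(\bar Y_{k+3}-\bar Y_{k-2})^\top .\tag{3}$$
This applies an autocovariance correction in the manner of Zhou (1996) to pre-averaged data.

We select the support with the usual window $\bar K=\lfloor\sqrt n\rfloor$:
$$\hat S=\big(1\{|\tilde\Gamma^{\bar K}_{ij}|\ge\varpi\}\big),\qquad \varpi=\hbar\,n^{-1/4}\sqrt{\log(np)},$$
where $\hbar$ is a constant. We then estimate the selected entries with a shorter window:
$$\hat\Gamma=\hat S\circ\tilde\Gamma^{K_0},\qquad K_0=\lfloor\sqrt n\,(sL)^{-1/4}\rfloor .\tag{4}$$

To handle all $\ell_d$ norms at once, we combine the windows $K_j=2^jK_0$ for $0\le j\le J=\lfloor\frac14\log_2s\rfloor$. Write $\|\cdot\|_d$ for the $\ell_d$ norm of a vector and for the induced norm of a matrix. Let $\mathcal M$ be the space of symmetric matrices supported on $\hat S$, and define norms on it by
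$$\mathcal N_j(\Delta)=\min\big\{2^{-j/2}\|A\|_1+2^{3j/2}\|Z\|_2:\ A,Z\in\mathcal M,\ A+Z=\Delta\big\}.$$
With $\tau$ the constant in condition A2 below, the multi-scale estimator solves the convex program
$$\hat\Gamma^{\rm ms}\in\operatorname*{argmin}_{W\in\mathcal M,\ \max|W_{ij}|\le\tau}\ \max_{0\le j\le J}\mathcal N_j\big(\hat S\circ\tilde\Gamma^{K_j}-W\big).\tag{5}$$
We take the minimizer of least Frobenius norm $\|\cdot\|_F$.

## 3. Asymptotic theory for the estimators

For a random variable $\xi$ write $[\xi]_r=(\mathbb E|\xi|^r)^{1/r}$. For $1\le d\le\infty$ put
$$\alpha=\max(1/d,\,1-1/d),\qquad \rho_d=s^{\max(\alpha,\,7/8)}L^{3/8}n^{-1/4}.$$
If $A$ is symmetric with at most $s$ nonzero entries per row, the Riesz–Thorin and Cauchy–Schwarz inequalities give
$$\|A\|_d\le\|A\|_1^{2\alpha-1}\|A\|_2^{2-2\alpha},\qquad \|A\|_2\le\|A\|_1\le\sqrt s\,\|A\|_2 .\tag{6}$$

Fix an integer $M\ge1$ and constants $\kappa>0$, $c_1\ge0$, $\tau\ge2$ and $\delta\in(0,1/2)$. We use the following conditions.

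**A1.** The noise is independent of $X$. For every $k$, $(\varepsilon_l)_{l\le k}$ and $(\varepsilon_l)_{l>k+M}$ are independent. For all $l$ and $u\in\mathbb R^p$, $\mathbb E\exp(u^\top\varepsilon_l)\le\exp(\kappa^2\|u\|_2^2/2)$.

**A2.** For all $t$, $\|\mu_t\|_\infty\le c_1$ and $\|\gamma(t)\|_2\le\tau$.

**A3.** Almost surely, each row of $\Gamma$ has at most $s$ nonzero entries, each of absolute value at least $b$.

**A4.** We have $n,p\to\infty$, $\ L\le s\le p^{1/2-\delta}$ and $s^7L^5=o(n^2)$.

Let $\mathcal P(s,b)$ be the class of models (1)–(2) satisfying A1–A3. Let $\mathcal P_0(s,b)$ be the subclass in which $(\mu,\sigma)$ is independent of $B$.

Condition A4 is assumed throughout, and all statements are for sufficiently large $n$. Unless indicated otherwise, the positive constants $C,c$ depend only on $M,\kappa,c_1,\tau,\delta$. Since $(sL)^6\le s^7L^5$, A4 implies
$$sL=o(n^{1/3}),\qquad \rho_2\to0,\qquad n^{5/12}\le K_0\le K_J\le\sqrt n .\tag{7}$$

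**Theorem 1.** *Assume A1–A3. For $M\le K\le\sqrt n$ we have $\tilde\Gamma^K-\Gamma=V^K+G^K$, where $V^K$ and $G^K$ are symmetric and*
$$\big[\|S\circ V^K\|_1\big]_L\le Cs\sqrt{LK/n},\qquad \big[\|S\circ G^K\|_2\big]_L\le C\sqrt{sn/K^3}.\tag{8}$$
*Moreover, there is a constant $\hbar_0$ such that $P(\hat S\ne S)\le(np)^{-8}$ whenever $\hbar\ge\hbar_0$ and $b\ge2\varpi$.*

**Remark 1.** The term $V^K$ is the error that would occur without noise, and $G^K$ is the contribution of the noise. The two bounds in (8) balance at $K=K_0$, where both have order $\rho_2$.

**Theorem 2.** *Let $\hbar\ge\hbar_0$ and $b\ge2\varpi$. Then*
$$\sup_{\mathcal P(s,b)}\mathbb E\|\hat\Gamma-\Gamma\|_2^2\le C\big[s^{7/8}(\log p)^{3/8}n^{-1/4}\big]^2.\tag{9}$$
*For every $d\in[1,\infty]\setminus\{8/7,8\}$,*
$$\sup_{\mathcal P(s,b)}\mathbb E\|\hat\Gamma^{\rm ms}-\Gamma\|_d^2\le C_d\,\rho_d^2,\tag{10}$$
*and for $d\in\{8/7,8\}$ the same holds with $\rho_d\log s$ in place of $\rho_d$. Finally, for every $d\in[1,\infty]$,*
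$$\sup_{\mathcal P_0(s,b)}\mathbb E\|\hat S\circ\tilde\Gamma^{\bar K}-\Gamma\|_d^2\le C\big[s^{\alpha}n^{-1/4}\big]^2.\tag{11}$$

**Remark 2.** Conditions A1 and A2 bound the noise and the spot volatility in every direction, whereas Tao, Wang and Zhou (2013) bound them coordinatewise. Their least favorable submodel satisfies the stronger bounds, so the improvement in rate depends on the lower bound $b$ in A3.

In the case of exact sparsity, their growth conditions are $p\ge n^{\beta/2}$ with $\beta>1$ and $s=O(n^{1/4}L^{-3/2})$. These imply A4 when $s\ge L$. Their lower bound then applies to $\mathcal P(s,b)$ when $b$ is a small multiple of $n^{-1/4}\sqrt L$, while (9) applies when $b$ is a large multiple.

Condition A4 also permits denser matrices. If $s=n^{\nu}$ and $p=n$, then (9) gives consistency for $\nu<2/7$, whereas the thresholding rate requires $\nu<1/4$.

## 4. Optimal convergence rate

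Put $b_0=1/(32\sqrt s)$. Up to a constant, this is the largest size that $s$ entries of one row can all have under A2. By (7), $\varpi=o(b_0)$.

**Theorem 3.** *Let $b\le b_0$ and $1\le d\le\infty$. Then*
$$\inf_{\check\Gamma}\sup_{\mathcal P(s,b)}\mathbb E\|\check\Gamma-\Gamma\|_d^2\ge c\,\rho_d^2,\qquad 
\inf_{\check\Gamma}\sup_{\mathcal P_0(s,b)}\mathbb E\|\check\Gamma-\Gamma\|_d^2\ge c\big[s^{\alpha}n^{-1/4}\big]^2,$$
*where the infima are over all measurable functions of $(Y_1,\dots,Y_n,S)$.*

**Remark 3.** For $2\varpi\le b\le b_0$, Theorems 2 and 3 show that the minimax rate over $\mathcal P(s,b)$ is
$$(\log p)^{3/8}n^{-1/4}\times\begin{cases}s^{1/d},&1\le d<8/7,\\ s^{7/8},&8/7<d<8,\\ s^{1-1/d},&8<d\le\infty.\end{cases}$$
We have not determined whether a logarithmic factor is needed at $d=8/7$ and $d=8$. We also do not treat $s<\log p$.

The next result shows that the usual estimators gain nothing from knowing the support. For a deterministic $n\times n$ matrix $Q$, let $\tilde\Gamma_Q=\sum_{l,l'}Q_{ll'}Y_lY_{l'}^\top$.

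**Theorem 4.** *Let $b\le b_0$, $s^2L=o(\sqrt n)$ and $\|Q\|_F\le C_0n^{-1/4}$. Then for every $d$,*
$$\sup_{\mathcal P(s,b)}\mathbb E\|S\circ\tilde\Gamma_Q-\Gamma\|_d^2\ge c\big[s\,(\log p)^{1/2}n^{-1/4}\big]^2,$$
*where $c$ may also depend on $C_0$.*

**Remark 4.** For standard Brownian motion with i.i.d. $N(0,\kappa^2I)$ noise, an off-diagonal entry of $\tilde\Gamma_Q$ has variance at least $\kappa^4\|Q\|_F^2$. Theorem 4 therefore covers every quadratic estimator with entrywise standard deviation $O(n^{-1/4})$. This includes the multi-scale estimator of Tao, Wang and Zhou (2013), whose thresholded version equals $S\circ\tilde\Gamma_Q$ whenever it selects the support correctly.

### 4.1. A least favorable submodel

Take $X(0)=0$, $\mu=0$ and i.i.d. $N(0,\kappa^2I)$ noise. The construction has two integer parameters, $1\le w\le s/100$ and $1\le K\le\sqrt n$. Put
$$h=K/n,\qquad N=\lfloor1/(2h)\rfloor,\qquad T=Nh\in[1/3,1/2],\qquad \eta=\sqrt{\delta Lh}.$$
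We require
$$ws\eta^2\to0.\tag{12}$$

Let $p_2=\lfloor p/2\rfloor$ and $p_1=\lceil100wp_2/s\rceil\le p_2$. Call the first $p_1$ coordinates *sources* and the next $p_2$ coordinates *receivers*. Any remaining coordinates are independent standard Brownian motions and are omitted from the displayed matrices. All auxiliary variables below are $\mathcal F_0$-measurable and independent of each other, of $B$ and of the noise.

*The first period.* For each receiver $i$, draw a fair sign $u_i$ and a uniformly distributed set $U_i$ of $w$ sources. Let $\theta_i=\eta u_i1_{U_i}$, and let $\Theta$ have rows $\theta_i^\top$. On $[0,T]$ set
$$X(t)=\begin{pmatrix}I&0\\ \Theta&I\end{pmatrix}B_t,\qquad \gamma^{(1)}=\begin{pmatrix}I&\Theta^\top\\ \Theta&I+\Theta\Theta^\top\end{pmatrix}.\tag{13}$$

*The decoys.* Let $\mathcal D=(X(h),\dots,X(Nh))$. Its likelihood factorizes over the receivers, so the $\theta_i$ are independent given $\mathcal D$. Using auxiliary uniform variables, draw each $\theta_i'$ independently from the conditional law of $\theta_i$ given $\mathcal D$. With fair bits $\omega_i$, relabel the pair by
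$$\theta_i^{\omega_i}=\theta_i,\qquad \theta_i^{1-\omega_i}=\theta_i'.$$
Write $\theta_i^a=\eta u_i^a1_{U_i^a}$ for $a=0,1$, and let $\mathcal G$ be the $\sigma$-field generated by $\mathcal D$ and all the $\theta_i^a$.

Exchanging $\theta_i$ and $\theta'_i$ does not change their joint law with $\mathcal D$ and the other rows. Hence **$\omega$ is independent of $\mathcal G$**. Also, for any fixed bits $(a_i)$, the family $(\theta_i^{a_i})_i$ has the same law as $(\theta_i)_i$.

Let $q=\lceil2/\delta\rceil$, and let $\mathcal E\in\mathcal G$ be the event that

- for $a=0,1$, every source lies in fewer than $s/2$ of the sets $U_i^a$;
- $|U_i^a\cap U_{i'}^{a'}|\le q$ for all $i\ne i'$ and all $a,a'$.

*The second period.* On $\mathcal E$, join receiver $i$ to the sources in $U_i^0\cup U_i^1$. This bipartite graph has degrees at most $s-1$. By Marcus, Spielman and Srivastava (2015, Theorem 5.3), the edges of a bipartite graph with degrees at most $s$ can be signed so that the signed adjacency matrix has spectral norm at most $2\sqrt s$. Choose such a signing by a fixed rule, and let $H$ be its $p_2\times p_1$ block. On $(T,1]$ use the constant volatility
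$$\gamma^{(2)}=I+\frac1{1-T}\begin{pmatrix}0&2b_0H^\top\\ 2b_0H&-T\Theta\Theta^\top\end{pmatrix}.\tag{14}$$
It is $\mathcal F_T$-measurable, and it gives
$$\Gamma=\begin{pmatrix}I&(T\Theta+2b_0H)^\top\\ T\Theta+2b_0H&I\end{pmatrix}.\tag{15}$$

It remains to define the process off $\mathcal E$. If some column of $\Theta$ has $s$ or more nonzero entries, which is known at time $0$ and excludes $\mathcal E$, we use $\gamma\equiv I$ on $[0,1]$ instead. If $\mathcal E$ fails in any other way, we keep (13) and take $\gamma^{(2)}=(I-T\gamma^{(1)})/(1-T)$. In both cases $\Gamma=I$. The objects $\mathcal D,\mathcal G,\mathcal E$ always refer to the process (13).

Whenever (13) is used, $\|\Theta\|_2\le\eta\sqrt{ws}\to0$. Since $2b_0\|H\|_2/(1-T)\le1/4$, we have $I/2\preceq\gamma(t)\preceq2I$ in all cases. By (12), $\eta\le b_0$, so the nonzero entries in (15) have absolute value at least $b_0$. The model therefore belongs to $\mathcal P(s,b_0)$. On $\mathcal E$, both $H$ and $S$ are $\mathcal G$-measurable.

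### 4.2. Information in the submodel

Let $X^*$ be the linear interpolant of $X(0)$ and $\mathcal D$, held constant after $T$. The Brownian bridges of $B$ between grid points, the increments of $B$ after $T$ and the noise are independent of each other and of $(\mathcal G,\omega)$. Thus, on $\mathcal E$ and given $(\mathcal G,\omega)$, the data have a Gaussian law $P_\omega$ with mean $(X^*(t_l))_l$ and covariance
$$\Sigma_\omega=\gamma^{(1)}\otimes\Omega_1+\gamma^{(2)}\otimes\Omega_2+\kappa^2I.\tag{16}$$
Here $\Omega_2=((t_l\wedge t_{l'}-T)_+)_{l,l'}$, and $\Omega_1$ is the covariance matrix of the scalar bridges at the observation times. The matrix $\Omega_1$ consists of $N$ diagonal blocks of size $K$ with entries in $[0,h]$, so
$$\|\Omega_1\|_F^2\le NK^2h^2\le K^3/n.\tag{17}$$

The next two propositions are proved in Appendix II. The first says that a decoy often has the opposite sign to the truth. The second bounds the information available for telling them apart.

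**Proposition 5.** *Under (12), $P(\mathcal E\cap\{u_i^0\ne u_i^1\})\ge1/3$ for every $i$.*

**Proposition 6.** *Under (12), on $\mathcal E$, if $\omega$ and $\omega'$ differ in one coordinate, then the Kullback–Leibler divergence satisfies*
$$\mathrm{KL}(P_\omega,P_{\omega'})\le C\big(w\eta^2K^3/n+ws\eta^4\sqrt n\big).$$

## 5. Proofs

### 5.1. Proofs of Theorems 1 and 2

Define the block averages $\bar X_k$ and $\bar\varepsilon_k$ in the same way as $\bar Y_k$, and put
$$x_k=\bar X_{k+1}-\bar X_k,\quad x_k'=\bar X_{k+3}-\bar X_{k-2},\quad e_k=\bar\varepsilon_{k+1}-\bar\varepsilon_k,\quad e_k'=\bar\varepsilon_{k+3}-\bar\varepsilon_{k-2}.$$
Then $\tilde\Gamma^K-\Gamma=V^K+G^K$, where
$$V^K=\operatorname{sym}\sum_kx_kx_k'^\top-\Gamma,\qquad G^K=\operatorname{sym}\sum_k\big(x_ke_k'^\top+e_kx_k'^\top+e_ke_k'^\top\big).$$
The following propositions are proved in Appendix I. They assume A1–A3, $M\le K\le\sqrt n$ and $2\le r\le\sqrt n$.

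**Proposition 7.** *For all $i,j$, $\ [V^K_{ij}]_r\le C\sqrt{rK/n}$.*

**Proposition 8.** *Let $S'$ be a symmetric $0$–$1$ matrix that is a function of $X$ and has at most $s'\le s$ ones per row. Then*
$$\big[\|S'\circ G^K\|_2\big]_r\le C\sqrt{(s'+L+r)\,n/K^3}.$$

**Proposition 9.** *If $(\mu,\sigma)$ is independent of $B$, then $\big[\|S\circ V^K\|_2\big]_2\le C\sqrt{sK/n}$.*

**Proof of Theorem 1.** We have $\|S\circ V^K\|_1\le s\max_{i,j}|V^K_{ij}|$ and
$$\big[\max_{i,j}|V_{ij}^K|\big]_L\le p^{2/L}\max_{i,j}[V_{ij}^K]_L=e^2\max_{i,j}[V_{ij}^K]_L .$$
Since $s\ge L$, Propositions 7 and 8 with $r=L$ give (8).

Next take $K=\bar K$ and $r=10\log(np)$. Apply Proposition 8 with $s'=1$ to the matrix $S'$ having ones only at $(i,j)$ and $(j,i)$. With Proposition 7 this yields $[\tilde\Gamma_{ij}^{\bar K}-\Gamma_{ij}]_r\le C\sqrt r\,n^{-1/4}$. For $\hbar\ge eC\sqrt{10}$, Markov's inequality gives
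$$P\big(|\tilde\Gamma^{\bar K}_{ij}-\Gamma_{ij}|\ge\varpi\big)\le e^{-r}=(np)^{-10}.$$
If all entrywise errors are below $\varpi$ and $b\ge2\varpi$, then $\hat S=S$. A union bound completes the proof. ∎

**Proof of Theorem 2.** By Propositions 7 and 8 and (7), the entries of $\tilde\Gamma^{K_0}$ and $\tilde\Gamma^{\bar K}$ have bounded fourth moments. The entries of $\hat\Gamma^{\rm ms}$ and $\Gamma$ are bounded by $\tau$. Each matrix $\ell_d$ norm is at most the sum of the absolute entries. By the Cauchy–Schwarz inequality, the event $\{\hat S\ne S\}$ thus contributes at most $Cp^4(np)^{-4}=Cn^{-4}$ to each risk. We now work on $\{\hat S=S\}$.

The bound (9) follows from (8) with $K=K_0$ and from (6). For (11), Propositions 8 and 9 give the spectral norm rate $\sqrt s\,n^{-1/4}$. By (6), passing to the $\ell_d$ norm costs at most a factor $s^{\alpha-1/2}$.

For (10), put
$$\xi=\max_{0\le j\le J}\big\{2^{-j/2}\|S\circ V^{K_j}\|_1+2^{3j/2}\|S\circ G^{K_j}\|_2\big\}.$$
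By (8), $[\xi]_2\le[\xi]_L\le C(J+1)^{1/L}\rho_2\le C\rho_2$. The matrix $\Gamma$ is feasible in (5), with objective value at most $\xi$. Hence $\Delta=\hat\Gamma^{\rm ms}-\Gamma$ satisfies $\mathcal N_j(\Delta)\le2\xi$ for every $j$. We may therefore write $\Delta=A_j+Z_j$, with $A_j,Z_j\in\mathcal M$ and
$$\|A_j\|_1\le2\xi\,2^{j/2},\qquad\|Z_j\|_2\le2\xi\,2^{-3j/2}.$$

We now use the dyadic summation familiar from real interpolation. Put $D_j=A_{j+1}-A_j=Z_j-Z_{j+1}$ for $j<J$, and $D_J=Z_J$. Then $\Delta=A_0+\sum_{j=0}^JD_j$, and
$$\|D_j\|_1\le8\xi\,2^{j/2},\qquad\|D_j\|_2\le8\xi\,2^{-3j/2}.$$
For $j=J$, the first inequality uses (6) and $\sqrt s\le4\cdot2^{2J}$. Applying (6) to each term gives
$$\|\Delta\|_d\le2\xi+8\xi\sum_{j=0}^J2^{4j(\alpha-7/8)}.$$
The sum is bounded if $\alpha<7/8$, equals $J+1$ if $\alpha=7/8$, and is at most $C_ds^{\alpha-7/8}$ if $\alpha>7/8$. This proves (10) and its endpoint version. ∎

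### 5.2. Proofs of Theorems 3 and 4

It suffices to bound the first moment of the loss. Transposing the estimator exchanges $d$ with its conjugate exponent, so we may assume $d\le2$ and $\alpha=1/d$.

For a matrix $A$, let $\psi_i(A)=\sum_{j\le p_1}A_{p_1+i,j}$ be the sum over sources in the row of receiver $i$. Applying $A$ to the indicator vector of the sources and using Jensen's inequality gives
$$\|A\|_d\ge\Big(\frac{p_2}{p_1}\Big)^{\alpha}\frac1{p_2}\sum_{i=1}^{p_2}|\psi_i(A)|.\tag{18}$$
In the submodel of Section 4.1, $p_2/p_1\ge s/(200w)$.

**Proof of Theorem 3.**

*Step 1: Choose the grid.* Take $K=\lfloor c_2\sqrt n\,(wL)^{-1/4}\rfloor$ for a small constant $c_2$. Then $\eta$ has exact order $w^{-1/8}L^{3/8}n^{-1/4}$. Since $ws\eta^2\le C\rho_2^2\to0$, condition (12) holds. By Proposition 6 and (7),
$$\mathrm{KL}(P_\omega,P_{\omega'})\le Cc_2^4+C(sL)^{3/2}n^{-1/2}\le1/2$$
for neighboring $\omega,\omega'$. Pinsker's inequality bounds their total variation distance by $1/2$.

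*Step 2: Bound the error in one row.* We apply Assouad's argument conditionally on $\mathcal G$. On $\mathcal E$, the estimator is then a function of the data alone, because $S$ is $\mathcal G$-measurable. If $u_i^0\ne u_i^1$, flipping $\omega_i$ changes $\psi_i(\Gamma)$ by $2Tw\eta$, by (15). Since $\omega$ is uniform given $\mathcal G$, the two-point inequality gives
$$\mathbb E\big(|\psi_i(\check\Gamma-\Gamma)|\,\big|\,\mathcal G\big)\ge Tw\eta\,(1-1/2)\ge w\eta/6$$
on $\mathcal E\cap\{u_i^0\ne u_i^1\}$.

*Step 3: Combine the rows.* Proposition 5 and (18) yield
$$\mathbb E\|\check\Gamma-\Gamma\|_d\ge c\,(s/w)^{\alpha}w\eta\ge c\,s^{\alpha}w^{7/8-\alpha}L^{3/8}n^{-1/4}.$$
Take $w=\lfloor s/100\rfloor$ if $\alpha\le7/8$, and $w=1$ otherwise. This proves the first bound.

*Step 4: The benchmark.* Use one source and $s-1$ receivers. Let the volatility be constant, with unit diagonal, entries $\Gamma_{1,1+i}=\Gamma_{1+i,1}=2b_0+c_3n^{-1/4}\omega_i$ for $i<s$, and zeros elsewhere. Then $\|\Gamma-I\|_2\le1/2$, and these models lie in $\mathcal P_0(s,b_0)$ and share one support.

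The data have covariance (16) with $T=0$ and $\Omega_1=0$. Inequality (22) of Appendix II bounds the divergence between neighbors by $Cc_3^2$, which is at most $1/2$ for small $c_3$. The two-point inequality and (18), with $p_1=1$ and $p_2=s-1$, give the lower bound $cs^\alpha n^{-1/4}$. ∎

**Proof of Theorem 4.** Take $w=\lfloor s/100\rfloor$ and $K=\lfloor c_4\sqrt n\rfloor$. Then $\eta$ has exact order $\sqrt L\,n^{-1/4}$, and (12) follows from $s^2L=o(\sqrt n)$. Write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. By (17), $|\langle Q,\Omega_1\rangle|\le C_0c_4^{3/2}\le1/6$ for small $c_4$. On $\mathcal E$, (16) gives
$$\mathbb E(\tilde\Gamma_Q\mid\mathcal G,\omega)=\sum_{l,l'}Q_{ll'}X^*(t_l)X^*(t_{l'})^\top+\langle Q,\Omega_1\rangle\gamma^{(1)}+\langle Q,\Omega_2\rangle\gamma^{(2)}+\kappa^2\operatorname{tr}(Q)I.$$
The receiver–source block of $\gamma^{(2)}$ is $\mathcal G$-measurable. Therefore
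$$\mathbb E\big(\psi_i(S\circ\tilde\Gamma_Q-\Gamma)\mid\mathcal G,\omega\big)=R_i+\big(\langle Q,\Omega_1\rangle-T\big)\,w\eta\,u_i^{\omega_i},$$
where $R_i$ is $\mathcal G$-measurable. If $u_i^0\ne u_i^1$, the absolute value of this expression, averaged over $\omega_i$, is at least $w\eta/6$. Jensen's inequality, Proposition 5 and (18) complete the proof. ∎

## Appendix I: Proofs of Propositions 7–9

### I.1. Preliminaries

Call an array $\xi=(\xi_k)$ of at most $m$ random vectors in $\mathbb R^p$ *$v$-subGaussian* if
$$\mathbb E\exp\Big(\sum_ku_k^\top\xi_k\Big)\le\exp\Big(\frac v2\sum_k\|u_k\|_2^2\Big)$$
for all deterministic $u_k$. For any array $a=(a_k)$, let $\Lambda(a)^2$ be the supremum of $\sum_k(u^\top a_k)^2$ over unit vectors $u$ with at most $s$ nonzero coordinates.

**Lemma 10.** *Let $\xi$ be $v$-subGaussian and $r\ge2$.*

*(a) We have $[\Lambda(\xi)]_r\le C\sqrt{v(m+sL+r)}$.*

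*(b) Let $a$ be a deterministic array, and let $S'$ be a deterministic symmetric $0$–$1$ matrix with at most $s'\le s$ ones per row. Then*
$$\Big[\big\|S'\circ\textstyle\sum_ka_k\xi_k^\top\big\|_2\Big]_r\le C\Lambda(a)\sqrt{v(s'+L+r)}.$$

*Proof.* (a) The quantity $\Lambda(\xi)$ is the largest spectral norm of a submatrix formed from $s$ columns of $(\xi_{kj})$. Using $1/4$-nets of the two unit spheres, it is at most twice the maximum of at most $p^s9^{m+s}$ scalar $v$-subGaussian variables. A union bound gives the claim.

(b) We use two published results. The first is Talagrand's comparison theorem, in the form stated by Liaw et al. (2017, Theorem 4.1). Let $\mathcal T$ be a bounded Euclidean set containing $0$, and let $(\zeta_A)_{A\in\mathcal T}$ be a process with $\zeta_0=0$. If each increment $\zeta_A-\zeta_{A'}$ is $\lambda^2\|A-A'\|^2$-subGaussian, then with probability at least $1-e^{-t^2}$,
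$$\sup_{\mathcal T}|\zeta_A|\le C\lambda\Big\{\mathbb E\sup_{\mathcal T}\langle\Xi,A\rangle+t\operatorname{diam}\mathcal T\Big\},$$
where $\Xi$ is standard Gaussian. The second is Theorem 3.1 of Bandeira and van Handel (2016). For a $p\times p$ matrix $\Xi$ of independent standard normal variables, it gives $\mathbb E\|S'\circ\Xi\|_2\le C(\sqrt{s'}+\sqrt L)$.

Take $\mathcal T=\{S'\circ(yz^\top):\|y\|_2,\|z\|_2\le1\}$, whose Frobenius diameter is at most $2$. Put $\zeta_A=\sum_{k,j}\xi_{kj}A_{\cdot j}^\top a_k$, where $A_{\cdot j}$ is the $j$th column of $A$. Then $\sup_{\mathcal T}\zeta_A$ is the norm to be bounded, and $\sup_{\mathcal T}\langle\Xi,A\rangle=\|S'\circ\Xi\|_2$. For any $A$ supported on $S'$,
$$\sum_{k,j}(A_{\cdot j}^\top a_k)^2\le\Lambda(a)^2\|A\|_F^2.$$
The comparison theorem thus applies with $\lambda=\sqrt v\,\Lambda(a)$. Integrating its tail bound proves (b). ∎

Put $h=K/n$. Let $g_k(t)$ be the fraction of indices $l$ in block $k$ with $t\le t_l$. Then $\bar X_k=X(0)+\int g_k\,dX$, so
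$$x_k=\int f_k\,dX,\qquad x'_k=\int F_k\,dX,\qquad f_k=g_{k+1}-g_k,\quad F_k=g_{k+3}-g_{k-2}.$$
Both functions take values in $[0,1]$. The function $f_k$ vanishes outside $((k-1)h,(k+1)h]$. The function $F_k$ equals $1$ on that interval and vanishes outside $((k-3)h,(k+3)h]$. Also, $\sum_kf_k=g_{m-2}-g_3$ lies in $[0,1]$ and equals $1$ on $(3h,(m-3)h]$. Consequently
$$f_kF_k=f_k,\qquad\Big|\sum_k\int f_k\gamma_{ij}\,dt-\Gamma_{ij}\Big|\le7\tau h.\tag{19}$$

Write $x_k=z_k+\nu_k$ and $x_k'=z_k'+\nu_k'$, where $z_k,z_k'$ are the stochastic integrals with respect to $B$. Every coordinate of the drift parts $\nu_k,\nu'_k$ is bounded by $6c_1h$.

We split each sum over $k$ into its six residue classes modulo 6. **From now on, $k$ ranges over one class.** The supports of the $F_k$ are then disjoint. For deterministic $u_k$, the martingale with terminal value $\sum_ku_k^\top z_k'$ has quadratic variation at most $6\tau h\sum_k\|u_k\|_2^2$, and the same holds for $z$. Hence $z$ and $z'$ are $6\tau h$-subGaussian.

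By Hölder's inequality over the $M+1$ residue classes of $l$, the array $(\varepsilon_l)$ is $(M+1)\kappa^2$-subGaussian. Each block is used at most once in $e$ and at most once in $e'$. Hence both arrays are $(C/K)$-subGaussian.

The array $e$ uses blocks $k,k+1$, and $e'$ uses blocks $k-2,k+3$. These groups are separated by the unused blocks $k-1$ and $k+2$, of length $K\ge M$. Therefore $e$ and $e'$ are independent.

Since $m\ge\lfloor\sqrt n\rfloor$, we have $sL+r\le Cm$. Also $\Lambda(\nu)+\Lambda(\nu')\le C\sqrt{ms}\,h\le C$. Lemma 10(a) now gives
$$[\Lambda(a)]_r\le C\quad\text{for }a=z,z',\nu,\nu',x,x',\qquad [\Lambda(e)]_r\le C\sqrt n/K.\tag{20}$$

### I.2. Proof of Proposition 7

Let $\phi_k=z_{ki}z'_{kj}-\int f_k\gamma_{ij}\,dt$. It is $\mathcal F_{(k+3)h}$-measurable. By the Itô isometry and (19), $\mathbb E(\phi_k\mid\mathcal F_{(k-3)h})=0$.

Given $\mathcal F_{(k-3)h}$, the variables $z_{ki}$ and $z_{kj}'$ are $6\tau h$-subGaussian. Hence $\mathbb E(|\phi_k|^\ell\mid\mathcal F_{(k-3)h})\le \ell!\,(Ch)^\ell$ for integers $\ell\ge2$. Expanding the exponential and conditioning successively gives
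$$\mathbb E\exp\Big(\lambda\sum_k\phi_k\Big)\le\exp(C\lambda^2mh^2)\le\exp(C\lambda^2h),\qquad|\lambda|\le c/h.$$
It follows that $[\sum_k\phi_k]_r\le C(\sqrt{rh}+rh)\le C\sqrt{rh}$, because $rh\le1$.

The terms containing a drift factor have total $r$th moment norm at most $Cmh(\sqrt{rh}+h)\le C\sqrt{rh}$. Summing over the six classes and adding the bias in (19) proves the proposition. ∎

### I.3. Proof of Proposition 8

Condition on $X$, which fixes $S'$, $x$ and $x'$ without changing the law of the noise. Apply Lemma 10(b) to $\sum_kx_ke_k'^\top$ and to the transpose of $\sum_ke_kx_k'^\top$. For $\sum_ke_ke_k'^\top$, condition also on $e$, which is independent of $e'$. Taking $r$th moments and using (20), we obtain
$$\big[\|S'\circ G^K\|_2\big]_r\le C\sqrt{\frac{s'+L+r}{K}}\Big(1+\frac{\sqrt n}{K}\Big).$$
The claim follows because $K\le\sqrt n$. ∎

### I.4. Proof of Proposition 9

Condition on $(\mu,\sigma)$. Then $S,\nu,\nu'$ are fixed, and $z,z'$ are linear in the Brownian motion $B$.

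The bias in (19) and the sum $\sum_k\nu_k\nu_k'^\top$ have entries $O(h)$. After masking by $S$ they contribute at most $Csh\le C\sqrt{sh}$. The two terms with exactly one drift factor contribute at most $C\sqrt{sh}$, by Lemma 10(b) and (20).

For the remaining term we use Gaussian decoupling. Put $\Phi(B,B')=S\circ\sum_kz_k(B)z'_k(B')^\top$, where $B'$ is an independent copy of $B$. With $B^\pm=(B\pm B')/\sqrt2$,
$$\Phi(B,B)-\Phi(B',B')=\Phi(B^+,B^-)+\Phi(B^-,B^+).$$
The pair $(B^+,B^-)$ has the same law as $(B,B')$. Jensen's inequality, Lemma 10(b) and (20) therefore give
$$\big[\|\Phi(B,B)-\mathbb E\Phi(B,B)\|_2\big]_2\le2\big[\|\Phi(B,B')\|_2\big]_2\le C\sqrt{sh}.\qquad∎$$

## Appendix II: Proofs of Propositions 5 and 6

### II.1. Proof of Proposition 5

Let $O=|U\cap U'|$ for two independent uniform sets of $w$ sources. Put $\lambda=w^2/p_1$. By A4, $\lambda\le ws/(100p_2)\le p^{-2\delta}$. For each $j$,
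$$\mathbb E\binom Oj\le\binom wj\Big(\frac w{p_1}\Big)^j\le\frac{\lambda^j}{j!}.$$
Consequently
$$P(O\ge q)\le\lambda^q\le p^{-4},\qquad\mathbb E\,y^O\le e^{\lambda y}\quad\text{for }y\ge1.\tag{21}$$

For fixed $a$, the number of sets $U_i^a$ containing a given source is binomial with mean at most $s/100$. It reaches $s/2$ with probability at most $(e/50)^{s/2}\le p^{-1.4}$, since $s\ge L$. A union bound and (21) give $P(\mathcal E^c)\le p^{-0.4}+p^{-2}\to0$.

It remains to show that $\mathcal D$ says little about $u_i$. We use a second moment calculation of the kind used by Cai and Zhou (2012). The posterior law of $\theta_i$ depends only on the $N$ grid increments of the sources and of receiver $i$. Given $\theta_i=\theta$, these increments are, after standardization, i.i.d. $N(0,I+\Delta_\theta)$, where
$$\Delta_\theta=\frac1{\sqrt{1+w\eta^2}}\begin{pmatrix}0&\theta\\ \theta^\top&0\end{pmatrix}.$$
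Let $\varphi_\theta$ be this density, and let $\varphi$ be the standard normal density. Since $\|\Delta_\theta\|_2<1$, Gaussian integration gives
$$\int\frac{\varphi_\theta\varphi_{\theta'}}{\varphi}=\det(I-\Delta_\theta\Delta_{\theta'})^{-1/2}=\Big(1-\frac{\theta^\top\theta'}{1+w\eta^2}\Big)^{-1}.$$

Let $\Pi_\pm$ be the law of the standardized increments given $u_i=\pm1$, and let $\Pi_0$ be the standard normal law. We have $\eta^2O\le w\eta^2\le1/2$ and $2N\eta^2\le\delta L$. Thus (21) yields
$$1+\chi^2(\Pi_\pm,\Pi_0)\le\mathbb E(1-\eta^2O)^{-N}\le\mathbb E\,e^{2N\eta^2O}\le\mathbb E\,p^{\delta O}\le\exp(p^{-\delta}).$$
Hence the total variation distance $\mathrm{TV}(\Pi_+,\Pi_-)$ tends to $0$. With $\pi=P(u_i=1\mid\mathcal D)$,
$$P(u_i^0\ne u_i^1)=2\,\mathbb E\,\pi(1-\pi)\ge\mathbb E\min(\pi,1-\pi)=\tfrac12\{1-\mathrm{TV}(\Pi_+,\Pi_-)\}\to\tfrac12 .$$
Together with $P(\mathcal E)\to1$, this proves the proposition. ∎

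### II.2. Proof of Proposition 6

Consider two Gaussian laws with equal means and covariances $\Sigma,\Sigma'\succeq\Sigma_*\succ0$. With $\Delta=\Sigma-\Sigma'$, the sum of their two divergences is
$$\tfrac12\operatorname{tr}(\Delta\Sigma^{-1}\Delta\Sigma'^{-1})\le\tfrac12\big\|\Sigma_*^{-1/2}\Delta\Sigma_*^{-1/2}\big\|_F^2.$$
We apply this to (16) with $\Sigma_*=I\otimes(\Omega_2/2+\kappa^2I)$, which is allowed because $\gamma^{(2)}\succeq I/2$.

With $n'=n(1-T)$, the nonzero block of $\Omega_2$ is $n^{-1}(l\wedge l')_{l,l'\le n'}$. Its eigenvalues are
$$\lambda_l=\Big\{4n\sin^2\frac{(2l-1)\pi}{4n'+2}\Big\}^{-1}\le\frac{Cn}{l^2},\qquad l=1,\dots,n'.$$
Hence $\sum_l\lambda_l^2/(\lambda_l/2+\kappa^2)^2\le C\sum_l\min(1,n^2/l^4)\le C\sqrt n$.

Let $\Delta_1$ and $\Delta_2$ be the changes in $\gamma^{(1)}$ and $\gamma^{(2)}$ when $\omega$ is replaced by $\omega'$. The matrices $\Omega_1$ and $\Omega_2$ act on disjoint coordinates, so (17) gives
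$$\mathrm{KL}(P_\omega,P_{\omega'})\le C\big(\|\Delta_1\|_F^2\,K^3/n+\|\Delta_2\|_F^2\,\sqrt n\big).\tag{22}$$

Suppose $\omega$ and $\omega'$ differ in coordinate $i$, and let $\Delta_0$ be the change in $\Theta\Theta^\top$. It is supported on row and column $i$. Its diagonal vanishes because $\|\theta_i^0\|_2=\|\theta_i^1\|_2$. On $\mathcal E$, each overlap below is at most $q$, and each source lies in fewer than $s$ of the sets $U_{i'}^{\omega_{i'}}$. Therefore
$$\|\Delta_0\|_F^2\le4\eta^4\sum_{a=0}^1\sum_{i'\ne i}\big|U_i^a\cap U_{i'}^{\omega_{i'}}\big|^2\le8q\,ws\,\eta^4.$$

Since $H$ does not depend on $\omega$ and $T\le1/2$, (14) gives $\|\Delta_2\|_F\le\|\Delta_0\|_F$. By (13) and (12),
$$\|\Delta_1\|_F^2=2\|\theta_i^0-\theta_i^1\|_2^2+\|\Delta_0\|_F^2\le Cw\eta^2.$$
Substituting these bounds into (22) proves the proposition. ∎
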